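\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sd}{\mathsf{s}}
\newcommand{\Vt}{\widetilde{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{\bf Depth-Independent Fluctuations in Orthogonal Networks\\ Beyond the Haar Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a critical tanh network with Haar-distributed orthogonal weights, the normalized 4-point vertex of the preactivations is known to approach $-2$ at large depth, at first order in the inverse width. We prove that this behavior requires neither the Haar measure nor large width. Let each weight matrix be a fixed orthogonal matrix times an independent random signed permutation. If the inverse participation ratio of the fixed matrix is bounded away from one, then the vertex lies within $C/\ell$ of $-2n/(n+2)$ at every depth $\ell$ and every width $n\geq3$, with $C$ independent of both. The bound covers Haar weights, Hadamard weights, and weights with only two nonzero entries per row. We also compute the exact coefficient of $1/\ell$ at fixed width $n\neq4$, which shows that the rate is optimal. Finally, we determine when saturation occurs at all. For independent, identically distributed invertible weight matrices with the critical second moments and finite fourth moments, the vertex converges at infinite depth if the weights are almost surely orthogonal, and grows exponentially otherwise.
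\end{abstract}

\section{Introduction}

Tuning a multi-layer perceptron (MLP) to criticality controls the mean size of its preactivations, but not how much they vary from one initialization to the next. The standard measure of this variation is the connected 4-point correlator, or vertex~\cite{Yaida,RYH}. For Gaussian weights the normalized vertex $\Vt^{(\ell)}$ grows linearly with the depth $\ell$, so that the expansion about infinite width $n$ is really an expansion in $\ell/n$~\cite{RYH,Hanin}. Orthogonal weights have long been known to improve signal propagation~\cite{Saxe,Pennington}. Day, Kahn and Roberts~\cite{DKR} found that they also remove this growth: for tanh activations and Haar-distributed weights, $\Vt^{(\ell)}\to-2$ at leading order in $1/n$. Guillen and Gerken~\cite{GG} have since extended the calculation to the correlators of the neural tangent kernel (NTK), and have given diagrammatic rules for every order in $1/n$.

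Both calculations use the Weingarten formula for Haar integrals, and both expand about a Gaussian distribution of preactivations. They therefore leave open which property of the weights is responsible for saturation. The question has a practical side. A Haar matrix takes $\mathcal O(n^3)$ operations to sample by the usual method, whereas randomized Hadamard matrices are far cheaper~\cite{AC}, and sparse orthogonal initializations have been used successfully in very deep tanh networks~\cite{Nowak}. With sparse weights the preactivations need not be Gaussian even at infinite width, so the existing expansions have no starting point.

Here we remove the Haar assumption and the expansion in $1/n$ together. Take $W=US$, where $S$ is a random signed permutation and $U$ is any orthogonal matrix for which $\tau=\frac1n\sum_{i,k}U_{ik}^4$ is bounded away from its maximum value of $1$. Our main result, Theorem~\ref{thm:main}, is that for an input with entries of order one,
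\be
\label{eq:intro}
0\;\leq\;\Vt^{(\ell)}+\frac{2n}{n+2}\;\leq\;\frac{C}{\ell}\qquad\text{for all }n\geq3\text{ and all }\ell\geq1 .
\ee
Choosing $U$ to be Haar-distributed and sending $n\to\infty$ recovers the result of Ref.~\cite{DKR}. The ensemble enters only through the approach to the limit: the coefficient of $1/\ell$, which we find exactly, is $\frac83\frac{1+\tau}{1-\tau}$ at large width. We then fix the width and allow general weight distributions. Every orthogonal ensemble saturates, including a single matrix shared by all layers. Under mild assumptions, no other critical ensemble does.

Sec.~\ref{sec:prelim} defines the ensembles and the vertex at finite width. Sec.~\ref{sec:linear} treats a single linear layer, and supplies the estimates that replace the Weingarten formula. In Sec.~\ref{sec:main} we prove Eq.~(\ref{eq:intro}) and compare it with earlier work. Sec.~\ref{sec:general} concerns infinite depth at fixed width, and contains the exact rate and the characterization of saturating ensembles. Sec.~\ref{sec:conclusion} lists what remains open.

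\section{Notation and preliminaries}
\label{sec:prelim}

We work with the critical rectangular MLP of Ref.~\cite{DKR}, of width $n\geq3$, with no biases and $\sigma=\tanh$. For a nonzero input $\x\in\mathbb R^n$,
\be
\y^{(0)}=\x,\qquad \z^{(\ell)}=W^{(\ell)}\y^{(\ell-1)},\qquad \y^{(\ell)}=\sigma(\z^{(\ell)}),
\ee
where the $W^{(\ell)}$ are independent copies of a random $n\times n$ matrix $W$. The critical second moments are
\be
\label{eq:weightvar}
\E[W_{i_1j_1}W_{i_2j_2}]=\frac1n\,\delta_{i_1i_2}\delta_{j_1j_2}.
\ee
For even $p$, the empirical moments of a vector and their dimensionless versions are
\be
m_p(\z)\equiv\frac1n\sum_i z_i^p,\qquad q(\z)\equiv m_2(\z),\qquad M_p(\z)\equiv\frac{m_p(\z)}{q(\z)^{p/2}} .
\ee
Note that $1\leq M_4\leq M_6^{1/2}\leq n$. We abbreviate $q_\ell\equiv q(\z^{(\ell)})$ and $r_\ell\equiv1/q_\ell$, and call $G^{(\ell)}\equiv\E[q_\ell]$ the metric. The mean of $M_4$ over the sphere is $\rho_n\equiv 3n/(n+2)$.

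For Haar weights the single-input vertex is defined by
\[
\E[z_{i_1}z_{i_2}z_{i_3}z_{i_4}]_{\rm conn.}=\frac Vn\left(\delta_{i_1i_2}\delta_{i_3i_4}+\delta_{i_1i_3}\delta_{i_2i_4}+\delta_{i_1i_4}\delta_{i_2i_3}\right).
\]
Contracting indices gives $(n+2)V=\sum_{i,j}\E[z_iz_iz_jz_j]_{\rm conn.}$, which makes sense without rotational invariance. For any mean-zero ensemble satisfying Eq.~(\ref{eq:weightvar}) we have $\E[z_iz_j]=G\delta_{ij}$, and the sum equals $n^2\Var q-2nG^2$. The normalized vertex is therefore
\be
\label{eq:Vdef}
\Vt^{(\ell)}\equiv\frac{V^{(\ell)}}{(G^{(\ell)})^2}=-\frac{2n}{n+2}+\frac{n^2}{n+2}\,\frac{\Var q_\ell}{(G^{(\ell)})^2}.
\ee
No truncation in $1/n$ has been made. For all other ensembles we take the right-hand side as the definition; it is the vertex of $\z^{(\ell)}$ after one Haar rotation.

We call $W=US$ a \emph{shuffled ensemble} if $S$ is a uniformly random signed permutation matrix and $U$ is either a fixed orthogonal matrix or an independent Haar matrix. Thus $(S\y)_k=\varepsilon_ky_{\pi(k)}$, with independent uniform signs $\varepsilon_k$ and a uniform permutation $\pi$. These ensembles have mean zero and satisfy Eq.~(\ref{eq:weightvar}). Their inverse participation ratio is
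\be
\tau\equiv\frac1n\,\E\sum_{i,k}U_{ik}^4\in[1/n,1].
\ee
The Haar ensemble has $\tau=3/(n+2)$, a normalized Hadamard matrix has $\tau=1/n$, and a block-diagonal matrix of plane rotations by $\pi/4$ has $\tau=1/2$. The value $\tau=1$ occurs only if $U$ is itself a signed permutation, in which case neurons never mix.

In Secs.~\ref{sec:linear} and~\ref{sec:main} we fix $\gamma\in(0,1)$ and $B\geq1$, and assume that $W$ is shuffled and
\be
\label{eq:assume}
\tau\leq1-\gamma,\qquad \max_i|x_i|\leq B,\qquad q(\x)\geq1/B .
\ee
We put $\theta\equiv1-\gamma/2$. In those sections, $C$ denotes a constant that may depend on $\gamma$, $B$ and the order of the moments involved, but never on $n$, $U$ or the depth.

\section{Moments and fluctuations of a linear layer}
\label{sec:linear}

We first study the map $\y\mapsto W\y$ for a fixed vector $\y$. We compute its effect on $m_4$ and $m_6$ exactly, show that it contracts all higher moments, and then bound the variance of a smooth function of $W\y$.

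The averages of products over distinct indices $k,l,j$ are
\[
\E[y_{\pi(k)}^2y_{\pi(l)}^2]=\frac{nq^2-m_4}{n-1},\qquad
\E[y_{\pi(k)}^4y_{\pi(l)}^2]=\frac{nqm_4-m_6}{n-1},
\]
\[
\E[y_{\pi(k)}^2y_{\pi(l)}^2y_{\pi(j)}^2]=\frac{n^2q^3-3nqm_4+2m_6}{(n-1)(n-2)},
\]
with all moments evaluated at $\y$. Expanding $(W\y)_i^4$ and averaging over the signs gives $\E\,m_4(W\y)=\tau m_4+3(1-\tau)(nq^2-m_4)/(n-1)$. Since $q(W\y)=q(\y)$, this can be written as
\be
\label{eq:eigen}
\E\,M_4(W\y)-\rho_n=\lambda\,\big(M_4(\y)-\rho_n\big),\qquad \lambda\equiv\frac{(n+2)\tau-3}{n-1}\in[-2/n,\tau].
\ee
In particular $|\lambda|\leq\max(2/3,1-\gamma)$. In the same way, the three kinds of terms in the sixth power have coefficients $\frac1n\E\sum_{i,k}U_{ik}^6\leq\tau$, at most $15$, and at most $15$. Hence
\be
\label{eq:sixth}
\E\,m_6(W\y)=\lambda_6m_6+\lambda_6'\,qm_4+\lambda_6''\,q^3,\qquad|\lambda_6|\leq\tau+\frac Cn,\quad|\lambda_6'|+|\lambda_6''|\leq C .
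\ee
For higher and mixed moments, inequalities will be enough.

\begin{lemma}
\label{lem:moments}
For every even $p\geq2$ and all $\y,\vv\in\mathbb R^n$,
\begin{align}
\E\sum_i(W\y)_i^p(W\vv)_i^2&\leq\theta\sum_ky_k^pv_k^2+C\,m_p(\y)\|\vv\|^2,\label{eq:mixed}\\
\E\,m_p(W\y)&\leq\theta\,m_p(\y)+C\,q(\y)^{p/2}.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Fix $i$, $U$ and $\pi$. Put $\alpha_k=U_{ik}y_{\pi(k)}$, $\beta_k=U_{ik}v_{\pi(k)}$, $Z=\sum_k\varepsilon_k\alpha_k$ and $s_k^2=\sum_{l\neq k}\alpha_l^2$. The inequalities of Minkowski and Khintchine give $\E_\varepsilon Z^p\leq(|\alpha_k|+Cs_k)^p$ for each $k$. For $k\neq l$, averaging $\varepsilon_k\varepsilon_lZ^p$ over $\varepsilon_k,\varepsilon_l$ produces a mixed second difference of $t\mapsto t^p$. By Khintchine's inequality again,
\[
|\E_\varepsilon[\varepsilon_k\varepsilon_lZ^p]|\leq C|\alpha_k\alpha_l|\Big(\sum_j\alpha_j^2\Big)^{p/2-1}.
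\]
Since $\sum_{k\neq l}|\beta_k\alpha_l||\beta_l\alpha_k|\leq\sum_k\beta_k^2s_k^2$, we obtain for every $\epsilon>0$
\begin{align*}
\E_\varepsilon\Big[Z^p\Big(\sum_k\varepsilon_k\beta_k\Big)^2\Big]
&\leq\sum_k\beta_k^2\Big[(|\alpha_k|+Cs_k)^p+Cs_k^2(\alpha_k^2+s_k^2)^{p/2-1}\Big]\\
&\leq\sum_k\beta_k^2\big[(1+\epsilon)\alpha_k^p+C_\epsilon s_k^p\big].
\end{align*}
Jensen's inequality gives $s_k^p\leq\sum_{l\neq k}U_{il}^2y_{\pi(l)}^p$, whose mean given $U$ and $\pi(k)$ is at most $2m_p(\y)$. Now average over $\pi$ and $U$, sum over $i$, and use $U_{ik}^{p+2}\leq U_{ik}^4$. This proves Eq.~(\ref{eq:mixed}) with $(1+\epsilon)\tau$ in place of $\theta$.

Eq.~(\ref{eq:drift}) is trivial for $p=2$. For $p\geq4$, apply the bound just proved with exponent $p-2$ and $\vv=\y$, and use $m_{p-2}\,q\leq m_p^{1-2/p}q\leq\epsilon'm_p+C_{\epsilon'}q^{p/2}$ with $\epsilon'$ small.
\end{proof}

Fix an even $p\geq2$ and numbers $a,b,c\geq0$. We say that $\Psi\in C^2(\mathbb R^n)$ is \emph{$(a,b,c)$-controlled} on a ball centered at the origin if it is even in each coordinate and, for all $\z$ in the ball and all $\vv$,
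\be
\label{eq:control}
|\vv^T\nabla^2\Psi(\z)\vv|\leq\sum_i\omega_i(\z)v_i^2,\qquad\omega_i(\z)\equiv az_i^p+b\,m_p(\z)+c .
\ee
Each $\omega_i$ is convex, and is nondecreasing in every $|z_j|$. Since $\partial_i\Psi$ vanishes at $z_i=0$, integration along the $i$-th coordinate gives
\be
\label{eq:grad}
|\partial_i\Psi(\z)|\leq|z_i|\,\omega_i(\z).
\ee

\begin{lemma}
\label{lem:onestep}
If $\Psi$ is $(a,b,c)$-controlled on a ball containing $\y$, then
\be
\Var\Psi(W\y)\leq Cn\,m_8(\y)^{1/2}\Big[(a+b)^2m_{4p}(\y)^{1/2}+c^2\Big].
\ee
\end{lemma}

\begin{proof}
Let $\Lambda^4=m_8(\y)\,\E\frac1n\sum_i\omega_i(W\y)^4$. By Eq.~(\ref{eq:drift}) we have $\E\,m_{s}(W\y)\leq Cm_{s}(\y)$ for even $s$, and $m_p^4\leq m_{4p}$. It therefore suffices to bound the variance by $Cn\Lambda^2$. Eq.~(\ref{eq:grad}) and the Cauchy--Schwarz inequality give
\be
\label{eq:gradmean}
q(\y)\,\E\|\nabla\Psi(W\y)\|^2\leq Cn\Lambda^2 .
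\ee
For Haar weights this finishes the proof, by the Poincar\'e inequality on the sphere, $\Var\Psi(W\y)\leq\frac{\|\y\|^2}{n-1}\E\|\nabla\Psi(W\y)\|^2$.

For fixed $U$, put $\w=S\y$ and $F(\w)=\Psi(U\w)$. Draw indices $k,l$ uniformly, independently of each other and of $\w$. Let $\w^{\rm f}$ be $\w$ with the sign of $w_k$ flipped, and let $\w^{\rm t}$ be $\w$ with $w_k$ and $w_l$ exchanged. The Efron--Stein inequality~\cite{ES} for the signs, and the spectral gap $2/n$ of the random transposition walk~\cite{DS} for the permutation, give
\be
\label{eq:poincare}
\Var F(\w)\leq\frac n4\,\E\big[(F(\w^{\rm f})-F(\w))^2+(F(\w^{\rm t})-F(\w))^2\big].
\ee
Let $\w'$ be either modified vector. Then $(\w',k,l)$ has the same law as $(\w,k,l)$.

Define the convex functions $\Omega_j(\w)=\sum_iU_{ij}^2\omega_i(U\w)$. Eq.~(\ref{eq:control}) implies $|\partial_j\partial_{j'}F|\leq(\Omega_j\Omega_{j'})^{1/2}$. On the segment from $\w$ to $\w'$, the second derivatives with $j,j'\in\{k,l\}$ are thus bounded by
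\[
\Omega\equiv\Omega_k(\w)+\Omega_l(\w)+\Omega_k(\w')+\Omega_l(\w').
\]
With $D=|w_k|+|w_l|$, it follows that
\begin{align}
|F(\w')-F(\w)|&\leq CD\big(|\partial_kF(\w)|+|\partial_lF(\w)|\big)+CD^2\Omega,\label{eq:taylor}\\
|\partial_kF(\w')-\partial_kF(\w)|&\leq CD\,\Omega.\label{eq:taylor2}
\end{align}
The matrix $(U_{ij}^2)$ is doubly stochastic, so Jensen's inequality gives $\E\,\Omega^4\leq C\,\E\frac1n\sum_i\omega_i^4$. Hence $\E[D^4\Omega^2]\leq C\Lambda^2$. Because $l$ is independent of $(\w,k)$, Eq.~(\ref{eq:gradmean}) gives
\[
\E[w_l^2(\partial_kF(\w))^2]=\frac{q(\y)}n\,\E\|\nabla F(\w)\|^2\leq C\Lambda^2 .
\]
For the term with equal indices, use $w_k=w^{\rm t}_l$ and Eq.~(\ref{eq:taylor2}):
\[
\E[w_k^2(\partial_kF(\w))^2]\leq2\,\E[(w^{\rm t}_l)^2(\partial_kF(\w^{\rm t}))^2]+C\,\E[D^4\Omega^2]\leq C\Lambda^2 .
\]
The same bounds hold with $k$ and $l$ exchanged. The right-hand side of Eq.~(\ref{eq:taylor}) thus has mean square at most $C\Lambda^2$, and Eq.~(\ref{eq:poincare}) completes the proof.
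\end{proof}

\section{Fluctuations of nonlinear networks at all widths and depths}
\label{sec:main}

We now restore the activation function and prove the main result.

\begin{theorem}
\label{thm:main}
There is a constant $C=C(\gamma,B)$ such that, for every $n\geq3$, every shuffled ensemble and input satisfying Eq.~(\ref{eq:assume}), and every $\ell\geq1$,
\be
\label{eq:main}
0\leq\Vt^{(\ell)}+\frac{2n}{n+2}\leq\frac C\ell,\qquad
\left|\frac{2n\ell}{n+2}\,G^{(\ell)}-1\right|\leq\frac{C\log(\ell+1)}{\ell}.
\ee
\end{theorem}

The proof has two parts. A recursion for Hessians gives a variance bound with the correct dependence on $n$ but a poor dependence on $\ell$. An exact recursion for $1/q_\ell$, used twice, then corrects the dependence on $\ell$.

We measure fluctuations with the seminorm $\sd(X)\equiv\sqrt{n\Var X}$, summed over components if $X$ is a vector. It satisfies
\be
\label{eq:rules}
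\sd(F(X))\leq{\rm Lip}(F)\,\sd(X),\qquad\sd(XY)\leq\sup|X|\;\sd(Y)+|\E Y|\;\sd(X),
\ee
where the second rule follows from $XY=X(Y-\E Y)+X\,\E Y$. We also use the fact that $L/\ell\leq1+L-\ell$ for $1\leq\ell\leq L$. It implies that a nonnegative sequence with $t_1\leq C$ and $t_{\ell+1}\leq\vartheta t_\ell+C\ell^{-k}$, for fixed $\vartheta<1$ and $k\geq0$, is $\mathcal O(\ell^{-k})$.

\subsection{Effect of the activation on moments}

\begin{lemma}
\label{lem:tanh}
Let $\z\neq0$, $\y=\sigma(\z)$, $q=q(\z)$ and $q'=q(\y)$. With an absolute constant $C$,
\be
\label{eq:increment}
\frac23\leq\frac1{q'}-\frac1q\leq M_4(\z),
\ee
\be
\label{eq:errors}
\left|\frac1{q'}-\frac1q-\frac23M_4(\z)\right|+|M_4(\y)-M_4(\z)|\leq Cq\,M_6(\z).
\ee
Moreover, $M_p(\y)\leq M_p(\z)$ for every even $p\geq2$.
\end{lemma}

\begin{proof}
We begin with the last claim. Rescale $\y$ to a vector $\tilde\y$ with the same norm as $\z$. On $t>0$ the function $\sigma(t)$ increases and $\sigma(t)/t$ decreases. There is thus a threshold $h$ such that $\tilde y_i^2-z_i^2\geq0$ when $|\tilde y_i|<h$, and $\tilde y_i^2-z_i^2\leq0$ when $|\tilde y_i|>h$. By convexity,
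\[
\sum_i(\tilde y_i^p-z_i^p)\leq\frac p2\sum_i\tilde y_i^{p-2}(\tilde y_i^2-z_i^2)\leq\frac p2h^{p-2}\sum_i(\tilde y_i^2-z_i^2)=0 .
\]

Next write $\sigma(t)^2=t^2/(1+t^2\phi(t))$, where $\phi(t)=1+\sinh^{-2}t-t^{-2}$. Then $\frac23\leq\phi(t)\leq\min(1,\frac23+Ct^2)$; the lower bound follows by differentiating the partial fraction expansion of $\coth t$. Jensen's inequality gives $q'\leq q/(1+\frac23q)$, which is the lower bound in Eq.~(\ref{eq:increment}). The Cauchy--Schwarz inequality gives $q^2\leq q'\big(q+\frac1n\sum_iz_i^4\phi(z_i)\big)$, so that
\[
\frac1{q'}-\frac1q\leq\min\Big(M_4(\z),\ \frac23M_4(\z)+CqM_6(\z)\Big).
\]
In the other direction, $t^2-\sigma(t)^2\geq\frac23t^4-t^6$ gives $1/q'-1/q\geq(q-q')/q^2\geq\frac23M_4(\z)-qM_6(\z)$. Finally, $t^4-\sigma(t)^4\leq Ct^6$ gives $M_4(\z)\geq M_4(\y)\geq m_4(\y)/q^2\geq M_4(\z)-CqM_6(\z)$.
\end{proof}

Orthogonal weights preserve $q$, so Eq.~(\ref{eq:increment}) yields the deterministic bound
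\be
\label{eq:ball}
q_\ell\leq\hat q_\ell\equiv\Big(B^{-2}+\tfrac23(\ell-1)\Big)^{-1}\leq\frac C\ell .
\ee
By Eq.~(\ref{eq:drift}), a linear layer maps $M_p$ to at most $\theta M_p+C$ on average, and by Lemma~\ref{lem:tanh} the activation cannot increase it. Since $M_p(\x)\leq C$, for every even $p$ and every $\ell\geq1$ we have
\be
\label{eq:apriori}
\E\,M_p(\z^{(\ell)})+\E\,M_p(\y^{(\ell-1)})\leq C,\qquad
\E\,m_p(\z^{(\ell)})+\E\,m_p(\y^{(\ell-1)})\leq C\ell^{-p/2}.
\ee

Let $\eta_\ell$ and $\eta_\ell'$ be the deviations of $M_4(\z^{(\ell)})$ and $M_6(\z^{(\ell)})$ from their conditional means given the first $\ell-1$ layers. Apply Lemma~\ref{lem:onestep} to $\sum_iz_i^4$ and $\sum_iz_i^6$, with $\y^{(\ell-1)}$ rescaled to $q=1$, and then use Eq.~(\ref{eq:apriori}). This gives
\be
\label{eq:noise}
\E[\eta_\ell^2]+\E[\eta_\ell'^{\,2}]\leq C/n .
\ee
Iterating $M_6(\z^{(\ell+1)})\leq\theta M_6(\z^{(\ell)})+C+\eta'_{\ell+1}$ now shows that
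\be
\label{eq:M6}
M_6(\z^{(\ell)})\leq C+N_\ell,\qquad N_\ell\equiv\sum_{j\leq\ell}\theta^{\ell-j}|\eta_j'|,\qquad\E[N_\ell^2]\leq C/n .
\ee

\subsection{Hessian recursion}

The next lemma takes the place of a Gaussian approximation. It rests on the identity
\be
\label{eq:key}
(\sigma')^2+|\sigma\sigma''|=(1-\sigma^2)^2+2\sigma^2(1-\sigma^2)=1-\sigma^4\leq1,
\ee
which allows a Hessian bound to pass through any number of activations with no loss.

\begin{lemma}
\label{lem:crude}
Let $p\geq0$ be even, and let $f$ be an even $C^2$ function with $|f''(t)|\leq t^p$. Then for all $L\geq1$,
\be
\sd\Big(\frac1n\sum_if(z_i^{(L)})\Big)\leq CL^{-p/2}.
\ee
\end{lemma}

\begin{proof}
Set $\Psi_L(\z)=\sum_if(z_i)$, and define backwards
\[
\Phi_\ell(\y)=\E\,\Psi_{\ell+1}(W\y),\qquad\Psi_\ell(\z)=\Phi_\ell(\sigma(\z)).
\]
These functions are even in each coordinate, because of the random signs in $S$. Let $\mathcal B_\ell$ be the ball $\{q\leq\hat q_\ell\}$. It is preserved by $W$, and $\sigma$ maps it into $\mathcal B_{\ell+1}$. We show by induction that $\Psi_\ell$ is $(a_\ell,b_\ell,c_\ell)$-controlled on $\mathcal B_\ell$. For $p\geq2$ we start from $(a_L,b_L,c_L)=(1,0,0)$.

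Since $\vv^T\nabla^2\Phi_\ell(\y)\vv=\E[(W\vv)^T\nabla^2\Psi_{\ell+1}(W\y)W\vv]$, Lemma~\ref{lem:moments} shows that $\Phi_\ell$ is controlled on $\mathcal B_{\ell+1}$ with
\be
\label{eq:abc}
a_\ell=\theta a_{\ell+1},\qquad b_\ell=\theta b_{\ell+1}+Ca_{\ell+1},\qquad c_\ell=c_{\ell+1}+Cb_{\ell+1}\hat q_{\ell+1}^{\,p/2}.
\ee
Let $\omega_i$ be the corresponding weights. For $\z\in\mathcal B_\ell$ and $\y=\sigma(\z)$, the chain rule and Eqs.~(\ref{eq:grad}) and~(\ref{eq:key}) give
\begin{align*}
|\vv^T\nabla^2\Psi_\ell(\z)\vv|&\leq\sum_i\Big[\omega_i(\y)\sigma'(z_i)^2+|\partial_i\Phi_\ell(\y)\,\sigma''(z_i)|\Big]v_i^2\\
&\leq\sum_i\omega_i(\y)v_i^2\leq\sum_i\omega_i(\z)v_i^2 .
\end{align*}
So $\Psi_\ell$ is controlled with the same parameters, which completes the induction.

Eq.~(\ref{eq:abc}) gives $a_\ell+b_\ell\leq C(1+L-\ell)\theta^{L-\ell}$. Using $L/\ell\leq1+L-\ell$, we conclude that
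\[
(a_\ell+b_\ell)\,\ell^{-p/2}+c_\ell\leq CL^{-p/2}.
\]
For $p=0$ the same induction preserves the triple $(0,0,1)$, so this bound again holds. The sequence $\Psi_\ell(\z^{(\ell)})$ is a martingale. Applying Lemma~\ref{lem:onestep} to each increment and using Eq.~(\ref{eq:apriori}),
\[
\Var\Psi_L(\z^{(L)})\leq Cn\sum_{\ell=1}^L\ell^{-2}\big[(a_\ell+b_\ell)^2\ell^{-p}+c_\ell^2\big]\leq CnL^{-p}.\qedhere
\]
\end{proof}

Taking $f(t)=t^2/2$ gives $\sd(q_L)\leq C$. Theorem~\ref{thm:main} requires $\sd(q_L)\leq CL^{-3/2}$.

\subsection{Inverse norm recursion}
\label{sec:inverse}

Let $A\equiv\frac23\rho_n=2n/(n+2)$ and $\Xi_\ell\equiv M_4(\z^{(\ell)})-\rho_n$, and define the remainders
\[
\mathcal E_\ell\equiv r_{\ell+1}-r_\ell-\tfrac23M_4(\z^{(\ell)}),\qquad
\mathcal E_\ell'\equiv M_4(\y^{(\ell)})-M_4(\z^{(\ell)}).
\]
By Eq.~(\ref{eq:eigen}),
\be
\label{eq:pair}
r_{\ell+1}=r_\ell+A+\tfrac23\Xi_\ell+\mathcal E_\ell,\qquad
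\Xi_{\ell+1}=\lambda(\Xi_\ell+\mathcal E'_\ell)+\eta_{\ell+1}.
\ee
The number $\kappa\equiv\frac{2}{3(1-\lambda)}$ satisfies $\frac23+\kappa\lambda=\kappa$. The combination $r_\ell+\kappa\Xi_\ell$ therefore telescopes, and we obtain the exact formula
\be
\label{eq:master}
r_L=r_1+A(L-1)+\kappa(\Xi_1-\Xi_L)+\kappa\sum_{\ell=2}^L\eta_\ell+\sum_{\ell=1}^{L-1}\big(\mathcal E_\ell+\kappa\lambda\mathcal E'_\ell\big).
\ee

The remainders have size $1/\ell$. That is not enough when $n\gg\ell$, since we need their fluctuations to be small in $n$ as well. At layer $\ell$, let $q,m_4,m_6$ be the moments of $\z^{(\ell)}$ and $q',m_4',m_6'$ those of $\y^{(\ell)}$, and put
\[
d_4\equiv q-q',\qquad d_6\equiv\tfrac23m_4-d_4,\qquad d_6'\equiv m_4-m_4' .
\]
Each of these is an average $\frac1n\sum_if(z_i^{(\ell)})$ with $f$ even, $|f(t)|\leq Ct^j$ and $|f''(t)|\leq Ct^{j-2}$, where $j$ is the subscript. Direct algebra gives
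\be
\label{eq:rational}
\mathcal E_\ell=-\frac{d_6}{q^2}+\frac{d_4^2}{q^2q'},\qquad
\mathcal E'_\ell=-\frac{d_6'}{q^2}+\frac{m_4'(q+q')d_4}{q^2q'^2}.
\ee
We collect the variables that appear here, scaled to be of order one, in the vector
\be
\X_\ell\equiv\big(\ell q,\ \ell q',\ \ell^2m_4',\ \ell^2d_4,\ \ell^3d_6,\ \ell^3d_6'\big).
\ee

\begin{lemma}
\label{lem:boot}
Let $\beta\in\{0,1\}$, and suppose that $\sd(\X_\ell)\leq C\ell^\beta$ for all $\ell$. Then for all $L$,
\be
\sd(\Xi_L)\leq C,\qquad\sd(r_L)\leq C(\sqrt L+L^\beta),\qquad\sd(q_L)\leq CL^{-2}(\sqrt L+L^\beta).
\ee
\end{lemma}

\begin{proof}
Let $\mathcal A_\ell$ be the event that $N_\ell\leq1$ and $\frac1\ell\sum_{j\leq\ell}N_j\leq1$. By Eq.~(\ref{eq:M6}) and Chebyshev's inequality, it fails with probability at most $C/n$. On $\mathcal A_\ell$, Eq.~(\ref{eq:increment}) and $M_4\leq M_6$ give $r_{\ell+1}\leq C\ell$, and also $M_6(\z^{(\ell)})\leq C$. Together with Eq.~(\ref{eq:ball}), this places $\X_\ell$ in a fixed box $[1/C,C]^2\times[-C,C]^4$.

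By Eq.~(\ref{eq:rational}), $\ell\mathcal E_\ell=F(\X_\ell)$ for a rational function $F$ that depends on neither $\ell$ nor $n$ and is smooth on the box. Choose a bounded Lipschitz function $\widetilde F$ on $\mathbb R^6$ that agrees with $F$ on the box. The difference $F(\X_\ell)-\widetilde F(\X_\ell)$ vanishes on $\mathcal A_\ell$. By Eqs.~(\ref{eq:errors}), (\ref{eq:ball}) and~(\ref{eq:M6}), it is always bounded by $C(1+N_\ell)$, so its mean square is at most $C/n$. Hence $\sd(\ell\mathcal E_\ell)\leq C\,\sd(\X_\ell)+C$. The same argument applies to $\mathcal E'_\ell$, and so
\[
\sd(\mathcal E_\ell)+\sd(\mathcal E'_\ell)\leq C\ell^{\beta-1}.
\]

Eqs.~(\ref{eq:noise}) and~(\ref{eq:pair}) now give $\sd(\Xi_1)\leq C$ and $\sd(\Xi_{\ell+1})\leq|\lambda|\,\sd(\Xi_\ell)+C$, which proves the first bound. The $\eta_\ell$ are martingale differences, so $\sd(\sum_{\ell=2}^L\eta_\ell)\leq C\sqrt L$, and Eq.~(\ref{eq:master}) proves the second. The third follows because $r\mapsto1/r$ has Lipschitz constant $\hat q_L^2$ on $[1/\hat q_L,\infty)$.
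\end{proof}

\subsection{Depth dependence of $V$ and of the metric}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying Lemma~\ref{lem:crude} to the six components of $\X_\ell$, with $p=0,0,2,2,4,4$, gives $\sd(\X_\ell)\leq C\ell$. Lemma~\ref{lem:boot} with $\beta=1$ then gives $\sd(\Xi_\ell)\leq C$ and $\sd(q)+\sd(q')\leq C/\ell$. We use these bounds to show that $\sd(\X_\ell)\leq C$.

Since $m_4=q^2(\rho_n+\Xi_\ell)$, the rules~(\ref{eq:rules}) and Eqs.~(\ref{eq:ball})--(\ref{eq:apriori}) give $\sd(m_4)\leq C\ell^{-2}$. We already know that $\sd(d_6)+\sd(d_6')\leq C\ell^{-2}$, and therefore
\[
\sd(m_4')+\sd(d_4)\leq C\ell^{-2}.
\]
This settles the first four components. For the last two, the Taylor series of $\tanh$ shows that
\[
d_6-\tfrac{17}{45}m_6,\qquad d_6'-\tfrac43m_6,\qquad m_6'-m_6
\]
are averages of even functions with $|f''(t)|\leq Ct^6$. By Lemma~\ref{lem:crude}, each has $\sd\leq C\ell^{-3}$. It thus suffices to prove that $\sd(m_6)\leq C\ell^{-3}$.

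By Eq.~(\ref{eq:sixth}),
\[
m_6(\z^{(\ell+1)})=\lambda_6m_6+\Big[\lambda_6(m_6'-m_6)+\lambda_6'\,q'm_4'+\lambda_6''\,q'^3+q'^3\eta'_{\ell+1}\Big].
\]
Every term in the brackets has $\sd\leq C\ell^{-3}$, by the bounds above and Eqs.~(\ref{eq:rules}) and~(\ref{eq:noise}). There is an $n_0$, depending only on $\gamma$, such that $|\lambda_6|\leq\theta$ for $n\geq n_0$. For these widths the claim follows by iteration. For $n<n_0$ it follows directly from $\sd(m_6)^2\leq n_0\,\E\,m_{12}(\z^{(\ell)})\leq C\ell^{-6}$.

We may now apply Lemma~\ref{lem:boot} with $\beta=0$, which gives
\be
\label{eq:sharpvar}
\Var r_\ell\leq\frac{C\ell}{n},\qquad\Var q_\ell\leq\frac{C}{n\ell^3}.
\ee
Taking the mean of Eq.~(\ref{eq:master}), with Eqs.~(\ref{eq:errors}), (\ref{eq:ball}) and~(\ref{eq:apriori}), gives $|\E r_\ell-A\ell|\leq C\log(\ell+1)$. In particular $G^{(\ell)}\geq1/\E r_\ell\geq1/(C\ell)$. Substituting this and Eq.~(\ref{eq:sharpvar}) into Eq.~(\ref{eq:Vdef}) proves the bound on the vertex. The bound on the metric follows from Eqs.~(\ref{eq:ball}) and~(\ref{eq:sharpvar}) and the identity
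\[
A\ell\,G^{(\ell)}-1=G^{(\ell)}(A\ell-\E r_\ell)-\operatorname{Cov}(q_\ell,r_\ell).\qedhere
\]
\end{proof}

The vertex is also commonly read off from pairs of distinct neurons, as $\Vt_{\neq}\equiv\frac{1}{(n-1)G^2}\sum_{i\neq j}\operatorname{Cov}(z_i^2,z_j^2)$. The two definitions agree for Haar weights, and in general
\[
\Vt_{\neq}^{(\ell)}=\Vt^{(\ell)}-\frac n{n-1}\,\frac{\E[q_\ell^2\Xi_\ell]}{(G^{(\ell)})^2}.
\]
By Eq.~(\ref{eq:eigen}), $\E[q_{\ell+1}^2\Xi_{\ell+1}]=\lambda\,\E[q_\ell^2\Xi_\ell-d_6'+\rho_n(q+q')d_4]$. The last two terms have mean $\mathcal O(\ell^{-3})$, so $|\E[q_\ell^2\Xi_\ell]|\leq C\ell^{-3}$. Thus $\Vt^{(\ell)}_{\neq}$ also lies within $C/\ell$ of $-2n/(n+2)$.

\subsection{Relation to previous work}

For Haar weights, Ref.~\cite{DKR} obtains $\Vt=-2$ and $G=\frac1{2\ell}(1+\frac2n+\dots)$ at first order in $1/n$ and large $\ell$. It also finds the value $-2n/(n+2)$, in our normalization, for \emph{linear} Haar networks, and suggests that nonlinear orthogonal networks have no $\ell/n$ cutoff. Theorem~\ref{thm:main} proves that suggestion for the single-input vertex and metric, for a class of ensembles that ranges from dense to sparse. Ref.~\cite{GG} treats many correlators that we do not, but it is restricted to Haar weights and proceeds order by order in $1/n$. Ref.~\cite{Caesar} computes the leading finite-width shift of the edge of chaos, for Gaussian and Haar weights. Among rigorous results, Ref.~\cite{Hanin} establishes the $1/n$ expansion for Gaussian weights with depth-dependent constants, and Ref.~\cite{Martens} proves concentration of the kernel for one Haar layer. Ref.~\cite{Kogler} proves infinite-depth limit theorems for leaky ReLU networks.

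Several of our tools come from elsewhere. The quartic in Eq.~(\ref{eq:eigen}) is the eigenfunction that determines the spectral gap of Kac's walk~\cite{CCL}. Testing against functions with bounded second derivatives is the idea behind Zolotarev's ideal metrics~\cite{Zolotarev}, and the exchange of indices in Lemma~\ref{lem:onestep} is in the spirit of Stein's exchangeable pairs. The correction $\kappa\Xi_\ell$ in Eq.~(\ref{eq:master}), like the averaging in the next section, is an instance of the Poisson equation method of stochastic approximation~\cite{BMP}.

\section{Infinite depth for general weight ensembles}
\label{sec:general}

We now fix the width, the ensemble and an arbitrary input $\x\neq0$, and let $\ell\to\infty$. Constants in this section may depend on all three. We show that every orthogonal ensemble saturates, compute the exact rate for shuffled ensembles, and prove that orthogonality is necessary.

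\subsection{Orthogonal ensembles}

Let $W$ have any law on $O(n)$, and let $\mathcal G$ be the closed group generated by its support. For a function $f$ on the unit sphere, write $\bar f(\uu)=\int_{\mathcal G}f(g\uu)\,dg$ for its average over $\mathcal G$.

\begin{theorem}
\label{thm:orth}
Almost surely $\ell q_\ell\to3/(2\nu)$, where $\nu\in[1,n]$ is a possibly random critical value of $\overline{M_4}$ on the sphere. Consequently,
\be
\label{eq:limit}
\lim_{\ell\to\infty}\Vt^{(\ell)}=-\frac{2n}{n+2}+\frac{n^2}{n+2}\,\frac{\Var(1/\nu)}{(\E[1/\nu])^2}.
\ee
If $\overline{M_4}$ is constant, then $\nu=\rho_n$ and the limit is $-2n/(n+2)$.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:increment}) and $M_4\leq n$, the sequence $q_\ell$ decreases and lies between $1/(C\ell)$ and $C/\ell$. Put $\uu_\ell=\z^{(\ell)}/\|\z^{(\ell)}\|$. The direction of $\y^{(\ell)}$ differs from $\uu_\ell$ by $\mathcal O(1/\ell)$.

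Consider the operator $Tf(\uu)=\E f(W\uu)$ on the finite-dimensional space of polynomials on the sphere of a given maximal degree, with the $L^2$ inner product. Since $\E\|f\circ W-f\|^2=2\langle f-Tf,f\rangle$, the fixed vectors of both $T$ and its adjoint are exactly the $\mathcal G$-invariant polynomials. The difference $f-\bar f$ is orthogonal to these, so $f-\bar f=h-Th$ for some polynomial $h$. It follows that
\be
\label{eq:poisson}
(f-\bar f)(\uu_\ell)=h(\uu_\ell)-h(\uu_{\ell+1})+\zeta_{\ell+1}+\mathcal O(1/\ell),
\ee
where $\zeta_{\ell+1}$ is the deviation of $h(\uu_{\ell+1})$ from its conditional mean, a bounded martingale difference. For every polynomial $f$ we deduce that, almost surely,
\be
\label{eq:averaging}
\frac1L\sum_{\ell\leq L}(f-\bar f)(\uu_\ell)\to0\qquad\text{and}\qquad\sum_\ell q_\ell\,(f-\bar f)(\uu_\ell)\ \text{converges}.
\ee
The first statement is the martingale law of large numbers. For the second, sum the $h$ terms by parts using the monotonicity of $q_\ell$, and note that the martingale $\sum_\ell q_\ell\zeta_{\ell+1}$ is bounded in $L^2$.

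Extend $\overline{M_4}$ to a homogeneous function of degree zero. We have $\sigma(z_i)=z_i-z_i^3/3+\mathcal O(|z_i|^5)$, and the gradient of $M_4$ at a unit vector $\uu$ is the tangential part of $(4nu_i^3)_i$. Since $\overline{M_4}$ is unchanged by $W$, a Taylor expansion gives
\be
\overline{M_4}(\uu_{\ell+1})=\overline{M_4}(\uu_\ell)-\frac{q_\ell}{12}\,\big(\nabla\overline{M_4}\cdot\nabla M_4\big)(\uu_\ell)+\mathcal O(\ell^{-2}).
\ee
The function $\nabla\overline{M_4}\cdot\nabla M_4$ is a polynomial on the sphere, with group average $\|\nabla\overline{M_4}\|^2$. By Eq.~(\ref{eq:averaging}), the quantity
\[
\overline{M_4}(\uu_L)+\frac1{12}\sum_{\ell<L}q_\ell\|\nabla\overline{M_4}(\uu_\ell)\|^2
\]
converges almost surely. Its first term is bounded and its second is nondecreasing, so each converges. Call the limit of the first term $\nu$. Since $\sum_\ell q_\ell=\infty$, the gradient tends to zero along a subsequence, and by compactness $\nu$ is a critical value.

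Finally, Eq.~(\ref{eq:averaging}) gives $\frac1L\sum_{\ell\leq L}M_4(\uu_\ell)\to\nu$, and then Eq.~(\ref{eq:errors}) gives $r_L/L\to2\nu/3$. Eq.~(\ref{eq:limit}) follows by bounded convergence. If $\overline{M_4}$ is constant, it equals its mean over the sphere, which is $\rho_n$.
\end{proof}

The law of $W$ may be a point mass. Conditioning on $W$ therefore shows that $\Vt^{(\ell)}$ also converges when a single random orthogonal matrix is shared by all layers.

\subsection{Exact rate of saturation}

\begin{theorem}
\label{thm:rate}
Let $W$ be a shuffled ensemble with $\tau<1$, and suppose that $n\neq4$ or that $U$ is Haar. Then, with $\lambda$ as in Eq.~(\ref{eq:eigen}),
\be
\label{eq:rate}
\lim_{\ell\to\infty}\ell\left(\Vt^{(\ell)}+\frac{2n}{n+2}\right)=\frac{8n^2(n-1)}{3(n+2)(n+4)(n+6)}\;\frac{1+\lambda}{1-\lambda}.
\ee
\end{theorem}

\begin{proof}
We first check that $\mathcal G=O(n)$, which is clear for Haar weights. Otherwise $\mathcal G$ strictly contains the group $\mathsf B_n$ of signed permutations. That group acts irreducibly on antisymmetric matrices: sign changes act on the standard basis elements by distinct characters, and permutations move these elements transitively up to sign. If $\mathcal G$ is infinite, its Lie algebra is therefore all of $\mathfrak{so}(n)$, and $\mathcal G=O(n)$.

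Suppose instead that $\mathcal G$ is finite. Its reflections generate an irreducible reflection group containing $\mathsf B_n$, and hence containing two reflections whose product has order four. By Coxeter's classification~\cite{Humphreys}, the only such groups of rank $n\geq3$ have type $\mathsf B_n$ or $\mathsf F_4$. As $n\neq4$, the group is $\mathsf B_n$ itself. Conjugation by $\mathcal G$ then preserves each of its two classes of reflections, because their sizes $n$ and $n(n-1)$ differ. So $\mathcal G$ permutes the coordinate axes, which contradicts $\mathcal G\neq\mathsf B_n$.

On the unit sphere, the means of $u_1^8$ and $u_1^4u_2^4$ are $105$ and $9$ divided by $n(n+2)(n+4)(n+6)$. The variance of $M_4$ on the sphere is therefore
\[
v_n=\rho_n^2\,\frac{8(n-1)}{3(n+4)(n+6)}.
\]
At fixed width, $\Xi_\ell$ and $\eta_\ell$ are bounded, and $\mathcal E_\ell,\mathcal E_\ell'=\mathcal O(1/\ell)$ surely. Eq.~(\ref{eq:master}) becomes $r_L=AL+\kappa\sum_{\ell=2}^L\eta_\ell+\mathcal O(\log L)$, and Eq.~(\ref{eq:pair}) gives
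\[
\E[\eta_{\ell+1}^2]=\E[\Xi_{\ell+1}^2]-\lambda^2\,\E[\Xi_\ell^2]+\mathcal O(1/\ell).
\]
By Eq.~(\ref{eq:averaging}) with $f=(M_4-\rho_n)^2$ and bounded convergence, $\frac1L\sum_{\ell\leq L}\E[\Xi_\ell^2]\to v_n$. Hence
\[
\frac{\Var r_L}{L}\to\kappa^2(1-\lambda^2)v_n=\frac49\,\frac{1+\lambda}{1-\lambda}\,v_n .
\]
Let $\bar r=\E r_L\sim AL$. The martingale has bounded increments, so $\E(r_L-\bar r)^4=\mathcal O(L^2)$. In the identity
\[
q_L=\frac1{\bar r}-\frac{r_L-\bar r}{\bar r^2}+\frac{(r_L-\bar r)^2}{r_L\bar r^2},
\]
the last term thus has $L^2$ norm $\mathcal O(L^{-2})$, while the second has norm of order $L^{-3/2}$. It follows that $L\Var q_L/(G^{(L)})^2\to\frac{1+\lambda}{1-\lambda}\,v_n/\rho_n^2$. Eq.~(\ref{eq:Vdef}) completes the proof.
\end{proof}

Since $\lambda\geq-2/3$, the limit is positive, so the rate $1/\ell$ in Theorem~\ref{thm:main} cannot be improved. The limit diverges as $\tau\to1$, so the constant in that theorem must depend on $\gamma$. At large width it tends to $8/3$ for Haar and Hadamard weights, and to $8$ for the ensemble of plane rotations by $\pi/4$.

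\subsection{Non-orthogonal ensembles}

The converse is analogous to Furstenberg's distinction between compact and noncompact products of random matrices~\cite{Furstenberg}, but we give a direct proof.

\begin{theorem}
\label{thm:converse}
Suppose that $W$ satisfies Eq.~(\ref{eq:weightvar}), has finite fourth moments, and is almost surely invertible. If $W$ is not almost surely orthogonal, then there is a $c>0$ such that $\Vt^{(\ell)}\geq e^{c\ell}$ for all large $\ell$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the set of unit vectors whose norm is preserved by every finite product of matrices from the support of $W$. We claim that $\mathcal S$ is empty. If $\uu\in\mathcal S$, then $W\uu\in\mathcal S$ almost surely, and $W\uu$ has second-moment matrix $\mathbb I/n$. So $\mathcal S$ spans $\mathbb R^n$.

Take an invertible $Q$ in the support and any $\uu\in\mathcal S$. The sequence $\|Q^k\uu\|^2-1$, for $k\in\mathbb Z$, obeys the linear recurrence with characteristic polynomial $(t-1)\det(t-Q\otimes Q)$, whose constant term is nonzero. It vanishes for $k\geq0$, and hence for all $k$. Thus $\{Q^k\}_{k\in\mathbb Z}$ is bounded and $|\det Q|=1$. The arithmetic--geometric mean inequality gives ${\rm tr}\,Q^TQ\geq n$, with equality only for orthogonal $Q$. But $\E\,{\rm tr}\,W^TW=n$, so $W$ would be almost surely orthogonal. This proves the claim.

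Since $\E\|W\vv\|^2=\|\vv\|^2$, the continuous functions $\varphi_m(\uu)=\E\|W^{(m)}\cdots W^{(1)}\uu\|$ on the unit sphere are at most one and are nonincreasing in $m$. Moreover, $\varphi_m(\uu)=1$ exactly when the product preserves the norm of $\uu$ almost surely. The nested compact sets $\{\varphi_m=1\}$ have intersection $\mathcal S=\emptyset$, so $\max\varphi_m<1$ for some $m$, which we fix.

Let $\mu_s(\ell)=\E\|\y^{(\ell)}\|^s$. We claim that there are $\vartheta,c_1\in(0,1)$ and $C_1$ such that, for $\ell\geq1$,
\be
\label{eq:three}
\begin{gathered}
\mu_1(\ell+m)\leq\vartheta\mu_1(\ell),\qquad\mu_4(\ell+1)\geq c_1\mu_4(\ell),\\
\mu_2(\ell)-C_1\mu_4(\ell)\leq\mu_2(\ell+1)\leq\mu_2(\ell).
\end{gathered}
\ee
To see this, condition on $\y^{(\ell)}=t\uu$, with $\|\uu\|=1$ and $0<t\leq\sqrt n$. The conditional mean of $\|\y^{(\ell+m)}\|/t$ is less than one, because $\sigma$ strictly shortens nonzero vectors. By dominated convergence it is continuous in $(t,\uu)$, and extends continuously to $t=0$ with value $\varphi_m(\uu)<1$. Compactness gives the first inequality. Likewise, the conditional mean of $\|\y^{(\ell+1)}\|^4/t^4$ is positive and extends continuously to $t=0$ with value $\E\|W\uu\|^4\geq1$, which gives the second. The remaining two follow from $z^2-z^4\leq\sigma(z)^2\leq z^2$.

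In particular, $\mu_2(\ell)\leq\sqrt n\,\mu_1(\ell)\leq Ce^{-c_0\ell}$ for some $c_0>0$. The ratio $R_\ell=\mu_4(\ell)/\mu_2(\ell)^2$ satisfies $R_{\ell+1}\geq c_1R_\ell$, and H\"older's inequality gives $R_\ell\geq\mu_2(\ell)/\mu_1(\ell)^2\geq1$. Choose $\epsilon\in(0,1/C_1)$ with $(1-C_1\epsilon)^m\geq\vartheta$, and $\delta\in(0,\frac12)$ with $c_1^\delta e^{c_0/2}>1$. Given $\ell$, put $J=\lfloor\delta\ell/m\rfloor$ and consider the layers $k$ with $\ell-Jm\leq k<\ell$.

Suppose that $\mu_4(k)\leq\epsilon\mu_2(k)$ at all of these layers. Across them, $\mu_2$ is multiplied by at least $\vartheta^J$ and $\mu_1$ by at most $\vartheta^J$, so $R_\ell\geq\vartheta^{-J}$. Otherwise one of these layers has $R_k>\epsilon/\mu_2(k)\geq e^{c_0\ell/2}/C$, and then $R_\ell\geq(c_1^\delta e^{c_0/2})^\ell/C$. In both cases $R_\ell$ is exponentially large. Conditional Jensen's inequality gives $\E[q_{\ell+1}^2]/(G^{(\ell+1)})^2\geq R_\ell$, and Eq.~(\ref{eq:Vdef}) completes the proof.
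\end{proof}

For invertible ensembles with critical second moments and finite fourth moments, Theorems~\ref{thm:orth} and~\ref{thm:converse} together show that \emph{the vertex is bounded in depth if and only if the weights are almost surely orthogonal}. Invertibility cannot be dropped. A matrix with one uniformly chosen row of independent random signs, and zeros elsewhere, satisfies Eq.~(\ref{eq:weightvar}). It makes $q_\ell$ deterministic when $\x$ is a coordinate vector.

\section{Conclusion and outlook}
\label{sec:conclusion}

The depth independence found in Ref.~\cite{DKR} is a consequence of orthogonality, and holds well beyond the Haar ensemble. Mixing neurons in pairs and shuffling them already gives the same limiting vertex as Haar weights, with an error $C/\ell$ that is uniform in the width. The leading correction depends on the ensemble only through its inverse participation ratio. At fixed width every orthogonal ensemble saturates, whereas the other invertible critical ensembles with finite fourth moments have exponentially growing fluctuations.

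Our results concern one input, the tanh activation, and the network at initialization. They are uniform in the width only for shuffled ensembles; for a general orthogonal ensemble, including a shared Haar matrix, we have not determined how the limit~(\ref{eq:limit}) depends on $n$. A version of Lemma~\ref{lem:crude} for several inputs would be a first step toward the multi-input vertex and the NTK correlators of Refs.~\cite{DKR,GG} in sparse networks. Those correlators govern feature learning, so they would indicate whether the cheaper ensembles also share the training advantages of Haar weights.

\begin{thebibliography}{99}
\small
\bibitem{Yaida} S.~Yaida, \emph{Non-Gaussian processes and neural networks at finite widths}, Mathematical and Scientific Machine Learning (2020).
\bibitem{RYH} D.~A.~Roberts, S.~Yaida and B.~Hanin, \emph{The Principles of Deep Learning Theory}, Cambridge University Press (2022).
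\bibitem{Hanin} B.~Hanin, \emph{Random fully connected neural networks as perturbatively solvable hierarchies}, arXiv:2204.01058.
\bibitem{Saxe} A.~M.~Saxe, J.~L.~McClelland and S.~Ganguli, \emph{Exact solutions to the nonlinear dynamics of learning in deep linear neural networks}, arXiv:1312.6120.
\bibitem{Pennington} J.~Pennington, S.~S.~Schoenholz and S.~Ganguli, \emph{Resurrecting the sigmoid in deep learning through dynamical isometry: theory and practice}, arXiv:1711.04735.
\bibitem{DKR} H.~Day, Y.~Kahn and D.~A.~Roberts, \emph{Feature learning and generalization in deep networks with orthogonal weights}, arXiv:2310.07765.
\bibitem{GG} M.~Guillen and J.~E.~Gerken, \emph{Criticality and saturation in orthogonal neural networks}, arXiv:2605.06563.
\bibitem{AC} N.~Ailon and B.~Chazelle, \emph{The fast Johnson--Lindenstrauss transform and approximate nearest neighbors}, SIAM J.\ Comput.\ {\bf 39} (2009) 302.
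\bibitem{Nowak} A.~I.~Nowak et al., \emph{Sparser, better, deeper, stronger: improving sparse training with exact orthogonal initialization}, arXiv:2406.01755.
\bibitem{ES} B.~Efron and C.~Stein, \emph{The jackknife estimate of variance}, Ann.\ Statist.\ {\bf 9} (1981) 586.
\bibitem{DS} P.~Diaconis and M.~Shahshahani, \emph{Generating a random permutation with random transpositions}, Z.\ Wahrsch.\ Verw.\ Gebiete {\bf 57} (1981) 159.
\bibitem{Caesar} A.~Caesar, \emph{Finite-width shift of the edge of chaos in deep neural networks}, arXiv:2611.06582.
\bibitem{Martens} J.~Martens, \emph{On the validity of kernel approximations for orthogonally-initialized neural networks}, arXiv:2104.05878.
\bibitem{Kogler} C.~Kogler, T.~Schwarz and S.~Kittle, \emph{Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks}, arXiv:2602.10949.
\bibitem{CCL} E.~A.~Carlen, M.~C.~Carvalho and M.~Loss, \emph{Determination of the spectral gap for Kac's master equation and related stochastic evolution}, Acta Math.\ {\bf 191} (2003) 1.
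\bibitem{Zolotarev} V.~M.~Zolotarev, \emph{Modern Theory of Summation of Random Variables}, VSP (1997).
\bibitem{BMP} A.~Benveniste, M.~M\'etivier and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}, Springer (1990).
\bibitem{Humphreys} J.~E.~Humphreys, \emph{Reflection Groups and Coxeter Groups}, Cambridge University Press (1990).
\bibitem{Furstenberg} H.~Furstenberg, \emph{Noncommuting random products}, Trans.\ Amer.\ Math.\ Soc.\ {\bf 108} (1963) 377.
\end{thebibliography}

\end{document}
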